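# The Price of Continuity in Locally Monotonic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Locally monotonic regression is a discontinuous function of the data. We ask how much accuracy must be given up to obtain a locally monotonic output continuously. For the Euclidean metric, degree α ≥ 3 and length n ≥ α, the best worst-case ratio between the error of a continuous smoother and that of the regression is min(√α, √(n/α)), up to absolute constants. For fixed α, it tends to exactly √(α−1) as n grows. As an application, we give a linear-time sliding-window filter whose ratio is at most √(α−1) at every length. No continuous smoother has a better guarantee valid for all lengths.

## I. INTRODUCTION

A locally monotonic (lomo) regression (1) of a signal is a closest signal all of whose segments of length α are monotonic. De la Vega and Restrepo (2) showed that it is obtained by flatting segments of length at most 2α−3. Each flatting is linear, but the choice of segments can change abruptly. For instance, [0, 1, 0] has the lomo-3 regressions [0, ½, ½] and [½, ½, 0], and an arbitrarily small perturbation selects either one. Repeated median filtering (3) and the open-close, or LULU, filters (4) produce lomo signals continuously, with a larger error. How much of that error is due to continuity alone?

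The closest earlier work is that of Rohwer (4), who compares LULU filters with best lomo approximations through Lebesgue-type inequalities. An upper bound of order √α on the error ratio should therefore be regarded as known. Anguelov (5) studies such approximations for functions of a real variable. There is also a general theory of continuous near-best approximation (6), (7), and topological lower bounds for continuous methods are an established idea (8). We know of no earlier determination of the best ratio for lomo signals, even in order of magnitude.

We find its order for all n and α, and its exact limit for long signals. The limit is obtained for every ℓ_p metric with 2 ≤ p < ∞. We also show that the Euclidean ratio of the open-close filter is exactly √(2α−3) when n ≥ 2α−1, so that this filter is not optimal.

## II. BASIC RESULTS

Throughout, n ≥ α ≥ 3 and k = α−1. Let Λ ⊂ **R**ⁿ be the set of lomo-α signals. For 1 < p < ∞, let ‖·‖ be the ℓ_p norm and let δ(x) be the distance from x to Λ, that is, the error of a regression of x.

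A *smoother* is any map F: **R**ⁿ → Λ. Its *ratio* R_p(F) is the least R such that ‖x−Fx‖ ≤ Rδ(x) for all x, or ∞ if there is none. A smoother of finite ratio fixes each point of Λ and is continuous there. Let R_p(n,α) be the infimum of the ratios of the continuous smoothers, and put

$$C_p=\left(1+(k-1)^{1/(p-1)}\right)^{1-1/p},\qquad\text{so that}\quad C_2=\sqrt{\alpha-1}.$$

A *run* of a set of indices is a maximal interval contained in it. A run is *short* if it has at most k−1 elements and contains neither 1 nor n. A *peak* of x is a triple a < i < b with b−a ≤ k whose *height* x_i − max(x_a, x_b) is positive. A *pit* of x is a peak of −x. A signal is lomo-α exactly when it has no peaks and no pits.

Following Meyer (9), z is a *leveling* of x if, for all adjacent indices i and j,

$$z_i<z_j\quad\Longrightarrow\quad x_i\le z_i\ \text{ and }\ z_j\le x_j .$$

A leveling of a leveling of x is a leveling of x. The opening and the closing of x are

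$$(Lx)_i=\max_{W\ni i}\ \min_{j\in W}x_j,\qquad Ux=-L(-x),$$

where W ranges over the intersections of {1, …, n} with intervals of k integers. The first lemma collects known facts (4), (5), (9).

**Lemma 1:**

(a) Lx, Ux and ULx are levelings of x.

(b) ULx ∈ Λ and Lx ≤ ULx ≤ Ux.

(c) If Δ ≥ 0 and no peak or pit of x has height above Δ, then |(ULx)_i − x_i| ≤ Δ for all i.

**Proof:**

The set {Lx ≥ θ} is the union of the runs of {x ≥ θ} that are not short. Hence L and U are order preserving and idempotent, Lx ≤ x ≤ Ux, Lx has no peaks, and Ux has no pits. The inequalities in (b) follow.

Let u = Lx and let u_i < u_j, with i and j adjacent. If x_i > u_i, take θ = min(x_i, u_j) > u_i. Then i and j lie in the same run of {x ≥ θ}, which is not short, so u_i ≥ θ. This contradiction shows that u is a leveling of x. Symmetry and transitivity give (a).

Suppose z = Uu has a peak. Then there are a and b with b−a ≤ k and z_a < z_{a+1} = … = z_{b−1} > z_b. As z is a leveling of u, the triple a, a+1, b is a peak of u, which is impossible. This proves (b).

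In (c), the run of {x ≥ x_i−Δ} through i cannot be short, since its two neighbors would give a peak of height above Δ. Thus Lx ≥ x−Δ. Likewise Ux ≤ x+Δ, and (b) applies. ∎

The lower bound comes from signals that have one sample too few to accommodate their oscillations. The regression can sacrifice the weakest oscillation, but that choice cannot be made continuously.

**Theorem 1:**

Let 1 < p < ∞ and let q be a positive integer with 2qk < n. Every continuous smoother satisfies R_p(F) ≥ 1/ε, where

$$\varepsilon^p=C_p^{-p}+\frac{1-C_p^{-p}}{q}.$$

In particular, R_2(n,α)² ≥ kq/(k+q−1).

**Proof:**

Let M = 2q and consider the blocks B_j = {(j−1)k+2, …, jk}, for 1 ≤ j ≤ M. Each has k−1 elements, and consecutive blocks are separated by one index. For h ∈ **R**^M, let x(h) be the signal equal to

- 1 at index 1,
- h_j on B_j,
- 0 at the M−1 separating indices,
- −1 from index Mk+1 on.

Give **R**^M the norm |h| = ((k−1)Σ|h_j|^p)^{1/p}, and let 𝔅 be its closed unit ball.

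*Step 1: δ(x(h)) ≤ ε for h ∈ 𝔅.* Among the q disjoint pairs (1,2), (3,4), …, some pair (j, j+1) has

$$\mu=(k-1)\left(|h_j|^p+|h_{j+1}|^p\right)\le 1/q .$$

Put zeros on B_j, on B_{j+1} and on their separator, a segment of length 2α−3. Join each earlier block to the separator after it, and each later block to the separator before it. Replace each of these segments of length k by its best constant. For block B_i the p-th power of the error is

$$\min_c\ \left[(k-1)|h_i-c|^p+|c|^p\right]=(k-1)|h_i|^p\,C_p^{-p}.$$

The resulting signal consists of constant pieces, all but the first and last of length at least k, so it is lomo-α. The p-th power of its distance to x(h) is at most μ + (1−μ)C_p^{−p} ≤ ε^p.

Now suppose that R = R_p(F) < 1/ε. Let g(h) ∈ **R**^M be the vector of the averages of Fx(h) over the blocks. By Jensen's inequality and Step 1,

$$|g(h)-h|\le\|Fx(h)-x(h)\|\le R\varepsilon<1\qquad(h\in\mathfrak B).\tag{A}$$

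*Step 2: no h ∈ 𝔅 has (−1)^j g_j(h) > 0 for all j.* Suppose one does, and let z = Fx(h). By (A), z_1 > 0 and z_{Mk+1} < 0. Each B_j contains a sample of z of sign (−1)^j. So there are indices

$$1\le t_0<t_1<\dots<t_M\le Mk$$

at which the differences z_{t+1} − z_t are nonzero and alternate in sign. In a lomo-α signal, differences of opposite signs are at least k positions apart. Hence t_M − t_0 ≥ Mk, which is impossible.

*Step 3.* Let v be the positive multiple of the vector ((−1)^j) with |v| = 1−Rε. By (A), the continuous map h ↦ v + h − g(h) sends 𝔅 into itself. By Brouwer's theorem it has a fixed point. There g(h) = v, contrary to Step 2. ∎

Small discontinuities do not remove the obstruction.

**Corollary 1:**

Let p = 2, 1 ≤ q ≤ k and 2qk < n. If a smoother has R_2(F) ≤ √(q/8), there is x ∉ Λ with

$$\limsup_{x',x''\to x}\|Fx'-Fx''\|\ge\delta(x)/4 .$$

**Proof:**

Keep the notation above. Now ε² ≤ 2/q, so Rε ≤ ½ and

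$$\sqrt{k-1}\,|v_j|=|v|/\sqrt{2q}\ge\varepsilon/4 .$$

Steps 1 and 2 did not use continuity. Given τ > 0, choose finitely many points h^l ∈ 𝔅 and a continuous partition of unity φ_l on 𝔅, with φ_l(h) = 0 unless |h−h^l| < τ. The map h ↦ v + Σφ_l(h)(h^l − g(h^l)) sends 𝔅 into itself. At a fixed point h, the vector Σφ_l(h)g(h^l) is within τ of v.

Take l with φ_l(h) > 0. By Step 2, (−1)^j g_j(h^l) ≤ 0 for some j. For this j, some m with φ_m(h) > 0 has √(k−1)(−1)^j g_j(h^m) ≥ ε/4 − τ. Therefore ‖Fx(h^l) − Fx(h^m)‖ ≥ ε/4 − τ.

Let τ → 0 and pass to a convergent subsequence of the fixed points. At the limiting signal x, the smoother jumps by at least ε/4 ≥ δ(x)/4. Since it is discontinuous there, x ∉ Λ. ∎

For n below α², the Euclidean bound of Theorem 1 has order √(n/α). This order can be attained.

**Theorem 2:**

$$R_2(n,\alpha)\le\sqrt2+\sqrt{6n/\alpha}.$$

**Proof:**

Prescribing the direction of each segment of length α expresses Λ as a finite union of closed convex cones. The projections y^j of x on these cones are continuous in x. Fix 0 < η < ½. For x ∉ Λ, put ρ = (1+η)δ(x). Let Y be the random signal that equals y^j with probability proportional to (ρ − ‖x−y^j‖)₊. These probabilities are continuous in x, and every value that Y takes is lomo-α and within ρ of x.

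Let Q_i be the quantile function of Y_i, and let ω = η/n. Define v_i⁻ and v_i⁺ as the averages of Q_i over the intervals

$$\left(\tfrac12-i\omega,\ \tfrac12-(i-1)\omega\right)\quad\text{and}\quad\left(\tfrac12+(i-1)\omega,\ \tfrac12+i\omega\right),$$

respectively. They are continuous in x, because the L¹ distance between two quantile functions equals that between the distribution functions. Put v_1 = v_1⁻ and

$$v_i=\operatorname{median}(v_i^-,\,v_{i-1},\,v_i^+).$$

Then v_i⁻ ≤ v_i ≤ v_i⁺. Each of the two averages lies between two values of Q_i on its open interval, so

$$P(Y_i\le v_i),\ \ P(Y_i\ge v_i)\ >\ \tfrac12-i\omega,\tag{B}$$

$$P(Y_i\ge v_i^-),\ \ P(Y_i\le v_i^+)\ >\ \tfrac12+(i-1)\omega.\tag{C}$$

By (B), E(Y_i−x_i)² ≥ (½−η)(v_i−x_i)². Hence ‖v−x‖ ≤ ρ(½−η)^{−1/2}.

Suppose v has a peak a < i < b of height Δ, and let θ = max(v_a, v_b). Replace i by the first index after a at which v ≥ θ+Δ. Then replace b by the first index after this i at which v ≤ θ. Since v rises at i and falls at b, we have v_i = v_i⁻ and v_b = v_b⁺.

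By (B), the event Y_a ≤ θ has probability above ½−aω. By (C), each of the events Y_i ≥ θ+Δ and Y_b ≤ θ has probability above ½+aω. Any two of the three events therefore meet. So there are lomo-α signals y, y′, y″ within ρ of x such that

$$y_a,\,y_b\le\theta;\qquad y'_i\ge\theta+\Delta,\ \ y'_b\le\theta;\qquad y''_a\le\theta,\ \ y''_i\ge\theta+\Delta .$$

Let I be an interval of α indices containing a and b. On I, the signal y′ is nonincreasing and y″ is nondecreasing. Also, y ≤ θ between a and b. Thus at every t ∈ I:

- one of the three signals is at least θ+Δ, namely y′ if t ≤ i and y″ if t ≥ i;
- one is at most θ, namely y″ if t ≤ a, y if a ≤ t ≤ b, and y′ if t ≥ b.

Their squared deviations from x_t add up to at least Δ²/2. Summing over I gives αΔ²/2 ≤ 3ρ², that is, Δ ≤ ρ√(6/α). Since (B) and (C) are symmetric, the same bound holds for pits.

Set Fx = ULv for x ∉ Λ, and Fx = x on Λ. By Lemma 1, F is a smoother and

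$$\|Fx-x\|\le(1+\eta)\left((\tfrac12-\eta)^{-1/2}+\sqrt{6n/\alpha}\right)\delta(x).$$

It is continuous off Λ by construction, and on Λ because its ratio is finite. Let η → 0. ∎

We now turn to the exact constant. Call z *admissible* for x if it is a leveling of x and Lx ≤ z ≤ Ux. The runs of {z < x} are called *lowered*, and those of {z > x} are called *raised*.

**Lemma 2:**

Let z be admissible for x. Every lowered run A is short, z has a constant value c_A on it, and both of its neighbors r satisfy x_r ≤ z_r ≤ c_A. The same holds for raised runs, with the inequalities reversed.

**Proof:**

If z_i < x_i, the leveling property gives z_j ≤ z_i for each j adjacent to i. So z is constant on A and is no larger at a neighbor of A. A neighbor r has x_r ≤ z_r because A is maximal. If A were not short, we would have Lx ≥ min_A x > c_A on A, contrary to Lx ≤ z. Raised runs are symmetric. ∎

Call an admissible z *balanced* if, whenever two lowered runs or two raised runs A and B are separated by a single index r, at least one of the following holds:

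(i) |A| + |B| ≤ k−1;

(ii) |x_{r′} − z_{r′}| ≤ |x_r − z_r| for some r′ ∈ {r−1, r+1}.

**Theorem 3:**

Let z be admissible for x.

(a) If p = 2, then ‖x−z‖ ≤ √(2α−3) δ(x).

(b) If z is balanced and 2 ≤ p < ∞, then ‖x−z‖ ≤ C_p δ(x).

**Proof:**

Let y ∈ Λ and m_i = median(x_i, y_i, z_i). Put

$$a_i=|x_i-m_i|,\quad b_i=|z_i-m_i|,\quad s_i=|y_i-m_i|,\quad e_i=(a_i+s_i)^p-a_i^p\ \ge s_i^p .$$

Then |x_i−z_i| = a_i+b_i and ‖x−y‖^p = ‖a‖^p + Σe_i. It suffices to prove

$$\sum b_i^p\le K\sum e_i,\tag{D}$$

with K = 2(k−1) in case (a) and K = k−1 in case (b). Indeed, the inequalities of Minkowski and Hölder then give

$$\|x-z\|\le\|a\|+K^{1/p}\Big(\sum e_i\Big)^{1/p}\le\left(1+K^{1/(p-1)}\right)^{1-1/p}\|x-y\|.$$

We have b_i = 0 wherever z_i = x_i. Call i *high* if y_i > max(x_i, z_i), and *low* if y_i < min(x_i, z_i). We charge the lowered runs to high indices. The symmetric argument charges the raised runs to low indices, and (D) follows by addition.

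For a lowered run A, put D_A = max_A y − c_A. If D_A ≤ 0, then b vanishes on A and we discard this run. Otherwise b_i ≤ D_A on A.

The run and its two neighbors make up at most α indices, so y is monotonic on them. Choose a neighbor r such that y is nonincreasing as one moves from r through A. By Lemma 2, r is high, and

$$a_r=z_r-x_r,\qquad s_r=y_r-z_r\ge D_A .$$

Thus A contributes at most |A|e_r to the left side of (D). At most two runs choose the same r, which proves (a).

In case (b), the charge (k−1)e_r suffices if only one run chooses r, or if two do and (i) holds. Otherwise two runs A and B choose r and (ii) holds, say with r′ ∈ B. Write a = a_r, s = s_r and t = (y_{r′} − x_{r′})₊. Since y attains its maximum over B at r′, condition (ii) gives D_B ≤ a+t. The function D ↦ D^p − (D−a)₊^p is nondecreasing on [0, ∞), and D_A, D_B ≤ s. Hence

$$D_A^p+D_B^p\ \le\ t^p+2s^p-(s-a)_+^p\ \le\ t^p+(s+a)^p-a^p\ =\ t^p+e_r .$$

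The second inequality uses p ≥ 2. For s ≥ a it follows from

$$(s+a)^p+(s-a)^p\ge2(s^2+a^2)^{p/2}\ge2s^p+2a^p,$$

and for s < a it follows from (s+a)^p ≥ a^p + pa^{p−1}s ≥ a^p + 2s^p.

If t = 0, the charge (k−1)e_r pays for both runs. If t > 0, then r′ is high and t^p = s_{r′}^p ≤ e_{r′}, so we also charge (k−1)e_{r′}. No index is charged twice: the indices r lie outside the lowered runs, while r′ lies in B and is charged only for the pair containing B. This proves (D). ∎

## III. AN APPLICATION

Theorem 3 reduces the design of an optimal filter to producing a balanced lomo signal continuously. Define z = Tx by three passes.

1. *Fill each one-sample pit halfway.* Put w_1 = x_1, w_n = x_n and, for 1 < i < n,
$$w_i=\max\left(x_i,\ \frac{x_i+\min(x_{i-1},x_{i+1})}{2}\right).$$
2. *Open:* u = Lw.
3. *Close:* z = Uu.

The filter is continuous and order preserving. If the signal is extended by repeating its end values, T is a time-invariant filter with a window of 4α−5 samples. Running maxima and minima take a bounded number of operations per sample for any window length (10). So T takes O(n) operations, with a constant independent of α.

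**Lemma 3:**

The signal z = Tx is lomo-α, admissible for x, and balanced.

**Proof:**

If w_i > x_i, then w_i < min(x_{i−1}, x_{i+1}) ≤ (Ux)_i. It follows that w is a leveling of x and that x ≤ w ≤ Ux. By Lemma 1, z is lomo-α and is a leveling of each of u, w and x. Moreover,

$$Lx\le Lw=u\le z=Uu\le Uw\le UUx=Ux .$$

So z is admissible for each of x, w and u, and Lemma 2 applies to all three.

*Lowered runs.* Let r separate two runs A and B of {z < x}. Then x_r ≤ z_r ≤ z_{r±1} < x_{r±1}. Hence w_r = (x_r + x_{r′})/2, where r′ is a neighbor of r at which x is smallest. If z_r < w_r, then z < w throughout A ∪ {r} ∪ B, and Lemma 2 for w gives (i). If z_r ≥ w_r, then

$$x_{r'}-z_{r'}\le x_{r'}-w_r=w_r-x_r\le z_r-x_r,$$

which is (ii).

*Raised runs.* Let r separate two runs A and B of {z > x}. Then x_{r±1} < z_{r±1} ≤ z_r ≤ x_r. If z > u throughout A ∪ {r} ∪ B, Lemma 2 for u gives (i). Otherwise we claim that some neighbor r′ of r has w_{r′} ≥ z_r. There are two cases.

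- If u_r = z_r, the run of {w ≥ z_r} through r is not short. Since k ≥ 2 and 1 < r < n, it contains a neighbor of r.
- If u_r < z_r, some i ∈ A ∪ B has u_i = z_i, and so w_i ≥ z_i > x_i. Both neighbors j of i then have x_j > w_i ≥ z_i. As z is constant on a raised run, the run containing i is {i}, so i is adjacent to r. Since z is a leveling of u and z_r > u_r, we get z_r ≤ z_i ≤ w_i. Take r′ = i.

This proves the claim. It yields

$$x_{r'}<z_{r'}\le z_r\le w_{r'}\le\frac{x_{r'}+x_r}{2}.$$

Therefore z_{r′} − x_{r′} ≤ x_r − z_r, which is (ii). ∎

**Theorem 4:**

For α ≥ 3 and 2 ≤ p < ∞, we have R_p(T) ≤ C_p at every length n ≥ α, and

$$\lim_{n\to\infty}R_p(n,\alpha)=C_p .$$

In the Euclidean case the limit is √(α−1), and for all n ≥ α,

$$\tfrac13\min\left(\sqrt\alpha,\sqrt{n/\alpha}\right)\le R_2(n,\alpha)\le4\min\left(\sqrt\alpha,\sqrt{n/\alpha}\right).$$

**Proof:**

Lemma 3 and Theorem 3(b) give R_p(T) ≤ C_p. The limit follows from Theorem 1 with q = ⌊(n−1)/(2k)⌋. The last upper bound follows from R_2(T) ≤ √k and Theorem 2, since √2 + √6 < 4.

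For the lower bound, if q = 0 then n < 2α, and R_2(n,α) ≥ 1 suffices. If q ≥ 1, then n ≤ 2k(q+1) ≤ 4αq, and

$$R_2(n,\alpha)^2\ge\frac{kq}{k+q-1}\ge\frac{\min(k,q)}2\ge\frac{\min(\alpha,n/\alpha)}8 .\qquad∎$$

The first pass of the filter cannot be omitted.

**Corollary 2:**

For n ≥ 2α−1, we have R_2(UL) = R_2(LU) = √(2α−3).

**Proof:**

Lemma 1 and Theorem 3(a) give the upper bound for UL. Let x consist of a zero, k−1 ones, a zero, k−1 ones, and then zeros. Then ULx = 0, with squared error 2k−2. Replacing the samples 2, …, 2k by their average gives a lomo-α signal with squared error (2k−2)/(2k−1). So the squared ratio is at least 2k−1 = 2α−3. Finally, LUx = −UL(−x). ∎

For example, take α = 4 and x = [0, 1, 1, 0, 1, 1, 0]. The regression has squared error 4/5. The open-close filter erases the pulse, with squared error 4. The filter T returns [0, ½, ½, ½, ½, ½, 0], with squared error 5/4.

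## IV. CONCLUSION

For long signals, continuity multiplies the Euclidean error of lomo-α regression by √(α−1) in the worst case. The lower bound allows unlimited computation and access to the whole signal, yet a three-pass local filter meets it. Faster algorithms for real (2) or digital (11) regression reduce the cost of a best fit, but no algorithm for real signals avoids this tradeoff between fit and stability.

We have not determined the exact value of R_2(n,α) at a fixed length, or the limit for 1 < p < 2, where Theorem 1 gives only a lower bound. The smoother of Theorem 2 uses every cone of Λ, and we do not claim that it can be computed efficiently.

## REFERENCES

(1) A. Restrepo and A. C. Bovik, «Locally Monotonic Regression», *IEEE Trans. Signal Process.*, vol. 41, no. 9, pp. 2796-2810, 1993.

(2) R. de la Vega and A. Restrepo, «Efficient Computation of Locally Monotonic Regression», *IEEE Signal Process. Lett.*, Sept. 1996.

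(3) N. C. Gallagher and G. L. Wise, «A Theoretical Analysis of the Properties of Median Filters», *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 29, no. 6, pp. 1136-1141, 1981.

(4) C. H. Rohwer, *Nonlinear Smoothing and Multiresolution Analysis*, Birkhäuser, 2005.

(5) R. Anguelov, «LULU Operators and Locally Monotone Approximations», arXiv:math/0512307, 2005.

(6) P. C. Kainen, V. Kůrková and A. Vogt, «Geometry and Topology of Continuous Best and Near Best Approximations», *J. Approx. Theory*, vol. 105, pp. 252-262, 2000.

(7) A. R. Alimov, K. S. Ryutin and I. G. Tsar'kov, «Existence, Uniqueness, and Stability of Best and Near-Best Approximations», *Russian Math. Surveys*, vol. 78, no. 3, pp. 399-442, 2023.

(8) R. A. DeVore, R. Howard and C. Micchelli, «Optimal Nonlinear Approximation», *Manuscripta Math.*, vol. 63, pp. 469-478, 1989.

(9) F. Meyer, «Levelings, Image Simplification Filters for Segmentation», *J. Math. Imaging Vision*, vol. 20, pp. 59-72, 2004.

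(10) M. van Herk, «A Fast Algorithm for Local Minimum and Maximum Filters on Rectangular and Octagonal Kernels», *Pattern Recognition Lett.*, vol. 13, no. 7, pp. 517-521, 1992.

(11) N. D. Sidiropoulos, «Fast Digital Locally Monotonic Regression», *IEEE Trans. Signal Process.*, vol. 45, no. 2, pp. 389-395, 1997.
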